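# Learning First-Order Definite Theories with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider how many queries are needed to identify a first-order definite theory when coverage is defined by object-identity subsumption. For $m$ clauses with $k$ variables each, a set $P$ of predicates of arity at most $a$, and examples with $n$ objects, Selman and Fern [16] use $|P|mk^a$ equivalence queries and $|P|mk^a(n+mk^k)$ membership queries. Let $N\le |P|k^a$ be the number of atoms over $k$ variables. First, we show that $m+1$ equivalence queries and $m(1.585N+3k+3)$ membership queries suffice, however large the examples are. Second, we give an algorithm that needs only $m(N+O(k\log m+k^2\log k))$ membership queries, again independently of $n$. Third, we prove that the leading term $mN$ is optimal, including its constant, whenever some predicate has arity at least two. We also obtain improved bounds for negatively-biased and imperfect teachers.

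## 1 Introduction

A person who teaches a relational concept to a computer pays for every question the computer asks. Ideally, the number of questions should reflect only the amount of information in the concept. It should not depend on how many irrelevant objects appear in the teacher's examples, or on how many ways there are to match one example with another.

Selman and Fern [16] formalize this problem as exact learning of definite theories under object-identity subsumption. Their main result (Theorem 1 of [16]) bounds the number of equivalence queries (EQs) by $|P|mk^a$ and the number of membership queries (MQs) by $|P|mk^a(n+mk^k)$. The term $n$ pays for finding relevant objects, and the term $mk^k$ pays for matching them. To avoid these costs, they introduce queries that ask the teacher about objects directly.

We show that both costs can be removed using only EQs and MQs. Standard techniques already remove the matching cost and reduce the dependence on $n$ to a logarithm. We record this observation as a baseline. Our contribution is to eliminate $n$ entirely and to determine the leading term of the query complexity. Table 1 summarizes the bounds.

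| Result | EQs | MQs |
|---|---|---|
| Selman and Fern [16] | $\lvert P\rvert mk^a$ | $\lvert P\rvert mk^a(n+mk^k)$ |
| Baseline (Proposition 1) | $m+1$ | $m(N+O(k\log n))$ |
| Theorem 1(a) | $m+1$ | $m(N\log_2 3+3k+3)$ |
| Theorem 1(b) | $m+1$ | $m(N+O(k\log m+k^2\log k))$ |
| Lower bound (Corollary 1) | at most $m+1$ | at least $m(N-O(k\log k+\log mN))$ |

Table 1. Query bounds, where $N\le |P|k^a$ is the number of atoms over $k$ variables.

Two ideas are involved. The first is to weight sets of objects by the structure they carry, so that a search pays for identifying a structure and not for locating it. The second is to rebuild a counter-example from disjoint copies of its pieces, while making sure that the current hypothesis still does not cover it. In the rebuilt example, the queries that identify a clause also certify that its copied atoms are necessary.

Our results concern the number of queries. The algorithms that are independent of $n$ may need time exponential in the clause size, and the one with the optimal constant may ask about very large examples.

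## 2 Previous Work

The algorithm of [16] descends from the propositional Horn learner of Angluin, Frazier and Pitt [2] through Khardon's first-order generalization [13]. Lower bounds based on the VC dimension are given in [13, 4], and pairing-based algorithms are known to require exponentially many queries on some targets [3]. The interpretation and entailment models of [13] allow clauses to chain. The coverage model of [16] does not, and our upper bounds rely on this.

Under ordinary subsumption, polynomial algorithms are known for Horn definitions [15], and for GAV schema mappings and unions of conjunctive queries [9, 10]. They shrink examples by testing deletions, so their MQ bounds grow with the size of the examples. Our main loop is Angluin's algorithm for monotone DNF [1], and the use of binary search to find relevant items is familiar from attribute-efficient learning [7]. We know of no earlier polynomial bound for the model of [16] that uses $m+1$ EQs and is independent of $n$.

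We use the alphabetic codes of Gilbert and Moore [12], with the telescoping analysis familiar from biased search trees [6]. The alternative between a small hitting set and many disjoint copies in Section 5.2 is the one behind the sunflower lemma [11]. Our lower bounds use standard methods: the passage from a shattered set to a query bound follows [14, 8, 5], and the adversary for EQs is in the style of [1, 8].

## 3 Preliminaries

A *definite clause* $B\to h$ has a finite set $B$ of body atoms and one head atom $h$. Atoms use predicates from $P$ and contain no function symbols. The target $T$ is a set of definite clauses without constants. An *example* is a ground definite clause, and its constants are called *objects*.

**Problem Setup.** An *embedding* of a clause $C$ into an example $E$ is an injective map from variables to objects that sends the head of $C$ to the head of $E$ and the body of $C$ into the body of $E$. This is called d-subsumption in [16]. A theory *covers* $E$ if one of its clauses embeds into $E$. Examples covered by $T$ are *positive*, and the others are *negative*.

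A *sub-example* of $E$ has the same head and a subset of the body. If a theory covers a sub-example of $E$, it covers $E$. Coverage is also unaffected by renaming objects. A positive example is *minimal* if none of its proper sub-examples is positive.

Let $X$ be a set of objects that do not occur in the head of $E$. The sub-example $E[X]$ keeps the body atoms whose objects all lie in $X$ or in the head. The sub-example $E-X$ keeps the body atoms that mention no object of $X$. The clause variabilize$(E)$ is obtained by replacing the objects of $E$ by distinct variables.

**Standard Query Types.** We use the oracles of [16].

**Definition 1.** *A* membership query MQ$(E)$ *reports whether $E$ is positive. An* equivalence query EQ$(H)$ *returns "done" if $H$ and $T$ cover the same examples, and otherwise returns an example covered by exactly one of them.*

Let $N(j)=\sum_{p\in P}j^{\mathrm{arity}(p)}$ be the number of atoms over $j$ given terms, with $0^0=1$. Logarithms are to base 2, and all learners are deterministic.

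| Symbol | Meaning |
|---|---|
| $a$ | bound on the arity of the predicates |
| $m$ | bound on the number of clauses of $T$ |
| $k$ | bound on the number of variables in a clause of $T$ |
| $n$ | bound on the number of objects in a counter-example |
| $N$ | $N(k)$, which is at most $\lvert P\rvert k^a$ |
| $L$ | total number of literals in $T$ |

Table 2. Notation.

## 4 Base Algorithm

**Overview.** All our learners share the loop Learn and differ only in the procedure Extract. This procedure receives a positive example not covered by the hypothesis $H$. It must return a *minimal* positive example not covered by $H$.

```
1 H = ∅
2 repeat
3 |  E = EQ(H)
4 |  if E = done then return H
5 |  H = H ∪ {variabilize(Extract(E, H))}
```

Algorithm Learn: Adds one target clause per counter-example.

**Lemma 1.** *Up to renaming variables, each call to Extract adds a new clause of $T$ to $H$. Hence Learn returns a theory equivalent to $T$ after at most $m$ calls to Extract and $m+1$ EQs.*

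*Proof.* Suppose inductively that $H\subseteq T$. Then any counter-example is positive and not covered by $H$. Let $D$ be the output of Extract, and let $\theta$ embed $C\in T$ into $D$. The image $C\theta$ is a positive sub-example of $D$, so it equals $D$. Thus variabilize$(D)$ is a renaming of $C$. It is new because $H$ does not cover $D$. □

**Minimizing Examples.** Let $F$ be positive and let $A$ be a subset of its body. To *prune* $A$, we go once through $A$ and delete each atom whose deletion leaves the current example positive. This takes $|A|$ MQs. By monotonicity, deleting any surviving atom of $A$ from the result makes it negative. In particular, pruning the whole body gives a minimal example.

Our other tool is an ordered search. Given a finite linearly ordered set $U$, we say that a subset $X$ *precedes* a subset $Y$ if the largest element of their symmetric difference lies in $Y$. This is a linear order on subsets, and each set is preceded by all of its proper subsets.

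**Lemma 2.** *Let $\tau$ be a monotone Boolean test on the subsets of $U$, with $\tau(U)$ true. Let $X^*$ be the first subset that passes the test.*

*(a) $X^*$ can be found with at most $(|X^*|+1)\lceil\log(|U|+1)\rceil$ tests.*

*(b) Given weights $w(X)\ge0$ with $\sum_X w(X)\le1$ and $w(X^*)>0$, the set $X^*$ can be found with at most $\log(1/w(X^*))+2|X^*|+2$ tests.*

*Proof.* Identify $U$ with $\{1,\dots,u\}$. Write $X^*=\{x_1>\dots>x_r\}$, and put $x_0=u+1$ and $x_{r+1}=0$. For $0\le i\le r$ and $0\le t<x_i$,
$$x_{i+1}\le t\iff \tau(\{x_1,\dots,x_i\}\cup\{1,\dots,t\}).$$
Indeed, the tested set contains $X^*$ if $x_{i+1}\le t$, and precedes $X^*$ otherwise. We can therefore find $x_1,\dots,x_{r+1}$ in turn by comparisons. Binary search gives (a).

For (b), let $W_i$ be the total weight of the sets whose $i$ largest elements are $x_1,\dots,x_i$. Thus $W_0\le1$. Put $W_{r+1}=w(X^*)$. Once $x_1,\dots,x_i$ are known, group the sets counted in $W_i$ by their next element, using 0 if there is none. This defines a probability distribution on the candidates for $x_{i+1}$, in which the true value has probability $W_{i+1}/W_i>0$.

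For any distribution on a finite ordered set, there is a comparison tree that identifies each value of probability $p>0$ with at most $\log(1/p)+2$ comparisons [12]. Using such a tree at each step, the number of tests is at most
$$\sum_{i=0}^{r}\Big(\log\frac{W_i}{W_{i+1}}+2\Big)\le\log\frac1{w(X^*)}+2r+2.\qquad\square$$

**Correctness and Complexity.** The procedure Extract-Fast applies Lemma 2(a) to the non-head objects of $E$, with $\tau(X)=\mathrm{MQ}(E[X])$. It then prunes the body of $E[X^*]$.

**Proposition 1.** *Learn with Extract-Fast runs in polynomial time and asks at most $m+1$ EQs and $m(N+(k+1)\lceil\log(n+1)\rceil)$ MQs.*

*Proof.* An embedding of a target clause into $E[X^*]$ uses every head object. It also uses every object of $X^*$, since otherwise a proper subset of $X^*$ would pass the test. So these objects number at most $k$ in total, and pruning takes at most $N$ MQs. The output is a sub-example of $E$, so $H$ does not cover it. Apply Lemmas 1 and 2(a). □

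## 5 Eliminating the Dependence on Example Size

### 5.1 Weighted search

Extract-Fast spends queries distinguishing sets of objects that carry the same structure. We avoid this by giving weight only to the first set with each structure. We also favor structures with many atoms, to compensate for the cost of pruning them.

Let $c$ be the number of head objects of $E$, and fix an order on the other objects. Two sets $X,Y$ of non-head objects have the same *diagram* if $|X|=|Y|$ and the order-preserving bijection between them, extended by the identity on the head objects, maps $E[X]$ onto $E[Y]$. Let $s(X)$ be the number of body atoms of $E[X]$. If $X$ is the first set with its diagram, define
$$w(X)=\frac{2^{s(X)}}{2^{|X|+1}\,3^{N(c+|X|)}}.\tag{1}$$
All other sets get weight zero.

```
1 U = the non-head objects of E
2 Find the first X* ⊆ U with E[X*] positive, using the weights (1)
3 return the result of pruning the body of E[X*]
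```

Algorithm Extract-Weighted: Finds a minimal positive sub-example of $E$.

**Lemma 3.** *Extract-Weighted meets the specification of Extract and asks at most $N\log3+3k+3$ MQs.*

*Proof.* A diagram on $j$ non-head objects is a subset of a fixed set of $N(c+j)$ atoms. Summing $2^{|B|}$ over all such subsets $B$ gives $3^{N(c+j)}$. Hence the sets of size $j$ have total weight at most $2^{-j-1}$, and all the weights sum to at most 1.

Sets with the same diagram receive the same MQ answer. So $X^*$ is the first set with its diagram, and $w(X^*)>0$. As in Proposition 1, $c+|X^*|\le k$. By Lemma 2(b), the search takes at most
$$N\log3-s(X^*)+3|X^*|+3$$
MQs. Pruning takes another $s(X^*)$. The output is a minimal positive sub-example of $E$, so $H$ does not cover it. □

When clauses are short, it is better to search over atoms. The procedure Extract-Short takes $U$ to be the body of $E=(B\to h)$, tests $\tau(X)=\mathrm{MQ}(X\to h)$, and returns $X^*\to h$. Group the sets $X$ according to the example $X\to h$ up to renaming objects. If this example has $v$ objects and $\ell$ body atoms, the first set in its group gets weight
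$$2^{-(v+1)}(2N(v))^{-(\ell+1)}.$$
All other sets get weight zero.

**Lemma 4.** *Extract-Short meets the specification of Extract. If its output has $\ell$ body atoms, it asks at most $(\ell+1)(\log N+a+4)$ MQs.*

*Proof.* For each $v$ and $\ell$ there are at most $N(v)^{\ell+1}$ groups, so the weights sum to at most 1. The set $X^*$ is first in its group. Its proper subsets all fail the test, so the output is a minimal positive sub-example of $E$. In particular, it has $v\le k$ objects. Lemma 2(b) bounds the cost by $v+1+(\ell+1)(\log N+3)$, and $v+1\le(a+1)(\ell+1)$. □

### 5.2 Copying pieces of an example

The factor $\log3$ arises because Extract-Weighted first identifies a structure and then checks each of its atoms. To merge these steps, we build an example that contains separate copies of all small pieces of $E$, and we search the smaller copies first. The difficulty is that copying may create an instance of a clause of $H$.

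**Example 1.** Let $H=\{R(X,Y),R(X,Z)\to Q(X)\}$. Suppose that $E$ has head $Q(1)$ and that its only atom of the form $R(1,\cdot)$ is $R(1,2)$. Adding a copy $R(1,2')$ gives an example covered by $H$, so an MQ on it tells us nothing. Object 2 must be either deleted or shared by all the copies.

We will find a small set $S$ of shared objects that makes all remaining copying safe. In this subsection the learner is given $k$.

**Pieces.** Let $S$ be a set of objects that includes the head objects. A term, whether an object or a variable, is *free* if it is not in $S$. In a set of atoms, consider the atoms that contain a free term, and link two of them if they share a free term. The connected components are the *pieces* of the set. Distinct pieces have disjoint sets of free terms.

Two pieces have the same *shape* if they differ by a bijective renaming of free terms. An *occurrence* of a shape in an example $F$ is a subset of the body of $F$ with that shape. It need not be an entire piece of that body.

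**Definition 2.** *An* $H$-shape *is the shape of a piece of $B\sigma$, where $B\to h$ is a clause of $H$ and $\sigma$ maps some of its variables injectively into $S$. A shape is* rare *in $F$ if it occurs in $F$ and some set of at most $k$ objects outside $S$ meets all of its occurrences.*

If $|S|\le k$, there are at most $(k+1)^k$ choices of $\sigma$ for each clause, and each choice gives at most $k$ pieces. So there are at most $mk(k+1)^k$ different $H$-shapes.

```
1 F = E, S = the head objects of E
2 repeat
3 |  Z = ∅
4 |  while some H-shape is rare in F − Z do
5 |  |  Add to Z at most k objects outside S that meet all its occurrences
6 |  List Z as z_1, ..., z_u
7 |  Binary search for the largest t ≤ u with F − {z_1, ..., z_t} positive
8 |  F = F − {z_1, ..., z_t}
9 |  if t = u then return (F, S) else S = S ∪ {z_(t+1)}
```

Algorithm Stabilize: Deletes or shares the objects that obstruct copying.

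**Lemma 5.** *Stabilize returns a positive sub-example $F$ of $E$ and a set $S$ with $|S|\le k$ such that no $H$-shape is rare in $F$. It asks at most $(k+1)\lceil\log(mk^2(k+1)^k+1)\rceil$ MQs.*

*Proof.* We maintain the invariant that $F$ is positive and that every embedding of a target clause into $F$ uses all of $S$. It holds initially and is preserved by line 8. If $t<u$, then $F-\{z_{t+1}\}$ is negative, so line 9 preserves it too. The invariant implies $|S|\le k$, so there are at most $k+1$ rounds.

A shape handled in line 5 no longer occurs in $F-Z$, so it is handled only once in that round. Thus $u\le mk^2(k+1)^k$. Only line 7 asks queries, and it asks at most $\lceil\log(u+1)\rceil$. In the last round all of $Z$ is deleted, so no $H$-shape is rare in the returned example. □

**Rebuilding the Example.** Let $B_0$ be the set of body atoms of $F$ that have no free object. We build an example $G$ with the same head as $F$. Its body consists of $B_0$ together with $k$ copies of every shape that has at most $k$ free terms and occurs in $F$. These copies are called *blocks*. The free objects of each block are new and appear in no other block.

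**Lemma 6.** *$G$ is positive and is not covered by $H$.*

*Proof.* Take an embedding of a target clause into $F$. The image of its body consists of atoms of $B_0$ and at most $k$ pieces, each with at most $k$ free objects. Moving these pieces to distinct blocks of the same shapes gives an embedding into $G$.

Now suppose that $\theta$ embeds a clause $B\to h$ of $H$ into $G$. Let $\sigma$ be the restriction of $\theta$ to the variables it sends into $S$. These include all head variables. The ground atoms of $B\sigma$ lie in $B_0$. Each piece of $B\sigma$ is connected through variables that $\theta$ sends outside $S$, so its image lies within a single block. Its shape therefore occurs in $F$. This shape is an $H$-shape, so it is not rare in $F$.

Consequently, we can choose occurrences in $F$ for the pieces of $B\sigma$ one at a time, each avoiding the at most $k$ free objects already used. Together with $\sigma$, these choices embed $B\to h$ into $F$, and hence into $E$. This is impossible because $H$ does not cover $E$. □

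**Searching the Blocks.** Let $U$ list the non-head objects of $S$ first, followed by the blocks in nondecreasing order of their number of atoms. For $X\subseteq U$, let $S_X$ consist of the head objects and the objects in $X\cap S$. Let $G(X)$ be the sub-example of $G$ that keeps those atoms of $B_0$ and of the blocks in $X$ that mention no object of $S\setminus S_X$.

The test $\tau(X)=\mathrm{MQ}(G(X))$ is monotone, and $G(U)=G$ is positive. Let $X^*$ be the first set that passes.

**Lemma 7.** *Every embedding of a target clause into $G(X^*)$ uses every object of $S_{X^*}$ and every atom of every block in $X^*$.*

*Proof.* Fix such an embedding, and let $I$ be the image of the body. The head objects are always used. If an object of $X^*\cap S$ were unused, removing it from $X^*$ would give an earlier passing set.

Suppose that some block of $X^*$ is not contained in $I$, and let $\beta$ be the last such block in the order on $U$. The set $I$ has at most $k$ pieces. Each is either a whole block of $X^*$ or a proper subset of a block of $X^*$ that is not contained in $I$.

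Form $X'$ from $X^*\cap S$, the whole blocks contained in $I$, and one block of matching shape for each remaining piece of $I$. The required shapes occur in $F$, since they are parts of shapes that occur in $F$. All the blocks can be chosen distinct, since each shape has $k$ blocks and we need at most $k$ blocks in total. Moving the pieces to their blocks shows that $G(X')$ is positive.

Each newly chosen block has fewer atoms than $\beta$, so it comes before $\beta$ in $U$. Hence $X'$ agrees with $X^*$ on all elements after $\beta$, and it omits $\beta$. So $X'$ precedes $X^*$, a contradiction. □

Call $X$ *admissible* if its blocks mention no object of $S\setminus S_X$ and contain at most $k-|S_X|$ free objects in total. Group the admissible sets by $S_X$ and by the multiset of the shapes of their blocks. Give the first set of each group the weight
$$w(X)=2^{-k-N+N(|S_X|)},\tag{2}$$
and give all other sets weight zero.

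```
1 (F, S) = Stabilize(E, H)
2 Build G and U from F and S
3 Find the first X* ⊆ U with G(X*) positive, using the weights (2)
4 return the result of pruning the atoms of B_0 that remain in G(X*)
```

Algorithm Extract-Copy: Finds a minimal positive example without pruning any block.

**Lemma 8.** *Extract-Copy meets the specification of Extract. Lines 3 and 4 together ask at most $N+3k+2$ MQs.*

*Proof.* Fix a value of $S_X$, of size $j$. The free objects of an admissible set can be renamed injectively into $k-j$ fixed names. The union of its blocks then becomes a subset of the $N-N(j)$ atoms over $S_X$ and these names that use at least one of the names. This subset determines the multiset of shapes. Hence there are at most $2^{N-N(j)}$ groups for this value of $S_X$. There are at most $2^k$ values of $S_X$, so the weights sum to at most 1.

By Lemma 7, $X^*$ is admissible. Each block has a free object, so $|X^*|\le k$. Sets in the same group give the same example up to renaming, so $X^*$ is first in its group. Put $j=|S_{X^*}|$. By Lemma 2(b), line 3 asks at most $N-N(j)+3k+2$ MQs. Line 4 asks at most $N(j)$.

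Deleting an atom of $B_0$ from the output makes it negative, because those atoms were pruned. Deleting a block atom makes it negative by Lemma 7. So the output is minimal. It is a sub-example of $G$, so by Lemma 6 it is not covered by $H$. □

Combining these lemmas gives our main result.

**Theorem 1.** *For every target $T$ and counter-examples of any size, Learn identifies $T$ with at most $m+1$ EQs, each on a subset of $T$ up to renaming. The number of MQs is at most*

*(a) $m(N\log3+3k+3)$ with Extract-Weighted;*

*(b) $m\big(N+3k+2+(k+1)\lceil\log(mk^2(k+1)^k+1)\rceil\big)$ with Extract-Copy;*

*(c) $L(\log N+a+4)$ with Extract-Short.*

*None of these learners needs to know $m$, $n$ or $L$, and only the second needs to know $k$.*

*Proof.* By Lemma 1, each target clause is extracted at most once. Part (a) follows from Lemma 3, part (b) from Lemmas 5 and 8, and part (c) from Lemma 4. □

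Since $\log N\le\log|P|+a\log k$, the bound in (c) is polynomial even when neither $a$ nor $k$ is constant. The learners in (a) and (c) ask MQs only about sub-examples of the teacher's counter-examples. If $k$ is known, Extract-Weighted can give weight zero to all sets of more than $k$ objects. It then runs in time polynomial in $(n+1)^k$, $N$ and the size of $E$, which is polynomial for constant $k$ and $a$.

## 6 Lower Bounds

In this section $k\ge2$, and $P$ contains a predicate $p$ of arity at least two. We write $R(x,y)$ for $p(x,y,\dots,y)$. The learner may know $m$ and $k$, use unlimited time, and propose arbitrary hypotheses.

### 6.1 Membership queries

Put $b=\lceil\log k\rceil$ and $N'=N-k(b+1)-2\lceil\log m\rceil$.

**Lemma 9.** *If $N'\ge1$, there are $mN'$ examples, each with $k$ objects, on which the targets with $m$ clauses and $k$ variables per clause realize every labeling.*

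*Proof.* We use variables $x_0,\dots,x_{k-1}$, and the same names for objects. Note that $b\le k-1$. Every head will be $R(x_0,x_0)$. Reserve the $k(b+1)$ atoms $R(x_i,x_j)$ with $i\le b$. Let $\Phi$ consist of the following reserved atoms:

- $R(x_0,x_i)$ for $1\le i\le b$;
- $R(x_i,x_{i+1})$ for $1\le i<b$;
- $R(x_i,x_j)$ for $1\le i\le b<j$, whenever the $i$-th binary digit of $j$ is 1.

Every variable occurs in $\Phi$. Consider a clause and an example over these names whose bodies both have reserved part exactly $\Phi$. An embedding of the clause into the example is a permutation fixing $x_0$. By the first group of atoms it permutes $x_1,\dots,x_b$, and by the second it fixes each of them. If it sends $x_j$ to $x_{j'}$ with $j>b$, the third group shows that $j'$ has a 1 wherever $j$ does, so $j'\ge j$. Hence the permutation is the identity.

Next take $\lceil\log m\rceil$ disjoint pairs of unreserved atoms. Form distinct sets $A_1,\dots,A_m$, each containing one atom from each pair. None of these sets contains another. Let $V$ be the set of the remaining $N'$ atoms. For arbitrary $V_1,\dots,V_m\subseteq V$, consider the target with clauses
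$$\Phi\cup A_i\cup V_i\to R(x_0,x_0),\qquad 1\le i\le m.$$
For $v\in V$, let $E_{i,v}$ be the example with body $\Phi\cup A_i\cup(V\setminus\{v\})$. Only the $i$-th clause can embed into $E_{i,v}$, and it does so exactly when $v\notin V_i$. □

**Theorem 2.** *Let $d=mN'\ge1$. Suppose that a learner identifies every target with at most $m$ clauses and $k$ variables per clause, using at most $e$ EQs and $q$ MQs. Then for every $0<\lambda\le1$,*
$$q\ \ge\ d\,(1-\log(1+\lambda))-e\log(1/\lambda).$$
*In particular, $q+e\ge d\log(4/3)$.*

*Proof.* List the $d$ examples of Lemma 9, and let the teacher answer each EQ with the first listed example that the hypothesis misclassifies. Follow the learner until it first proposes, as a query or as its output, a hypothesis that is correct on the whole list. Call a counter-example a *record* if it comes later in the list than all previous counter-examples. A record reveals all the labels up to its position.

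We claim that the MQ answers, padded to $q$ bits, and the set of records together determine the labeling. To see this, simulate the learner. If a queried hypothesis errs at or before the latest record, the teacher's reply follows from the known labels. Otherwise the reply is the next record. If no record remains, or if the learner halts, its hypothesis gives all $d$ labels.

All $2^d$ labelings occur, and each run has at most $e$ records. Therefore
$$2^d\le2^q\sum_{i\le e}\binom di\le2^q\lambda^{-e}(1+\lambda)^d.$$
Taking logarithms gives the first claim, and $\lambda=1/2$ gives the second. □

Let $\mathrm{Opt}(P,k,m)$ be the least worst-case number of MQs among learners that ask at most $m+1$ EQs, with no limit on the size of the counter-examples.

**Corollary 1.** *With absolute implied constants,*
$$N-O(k\log k+\log mN)\ \le\ \frac{\mathrm{Opt}(P,k,m)}m\ \le\ N+O(k\log m+k^2\log k).$$
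*Hence $\mathrm{Opt}(P,k,m)=(1+o(1))\,mN$ whenever $k\log m+k^2\log k=o(N)$.*

*Proof.* The upper bound is Theorem 1(b). The lower bound is trivial if $N'<1$. Otherwise apply Theorem 2 with $\lambda=1/N$ and $e=m+1\le2m$. Since $d\log(1+1/N)\le2m$, we obtain $q\ge m(N'-2-2\log N)$. □

The condition holds when $k$ and $a$ are constant, $|P|$ grows and $\log m=o(|P|)$. It also holds for every fixed $P$ with largest arity $a\ge3$, when $k$ grows and $\log m=o(k^{a-1})$. In these cases, allowing $o(mN)$ EQs does not change the leading term, as one sees by letting $\lambda$ tend to zero slowly in Theorem 2.

More generally, $N\ge k^2$ implies $N'\ge N/2-o(N)$ whenever $\log m\le N/4$. Throughout that range, Theorems 1(a) and 2 show that the optimal total number of queries is $\Theta(mN)$ as $N$ grows.

### 6.2 Equivalence queries

The bound of $m+1$ EQs can be lowered by at most three, unless the total number of queries is exponential in $k$.

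**Proposition 2.** *Let $k\ge5$ and $m\ge3$. A learner that identifies every target with at most $e$ EQs and $q$ MQs satisfies $e\ge m-2$ or $e+q\ge2^{k-5}$.*

*Proof.* Put $t=k-2$. Consider the following clauses, all with head $R(x,x)$:

- $D_1$ has body $R(x,y_1),\dots,R(x,y_{t+1})$;
- $D_2$ has body $R(x,y_1),R(x,y_2),R(x,y_3),R(y_1,y_2),R(y_1,y_3)$;
- for each map $\varphi$ from $\{1,\dots,t\}$ to itself with no fixed point, $C_\varphi$ has body $\{R(x,y_i),R(y_i,y_{\varphi(i)}):1\le i\le t\}$.

Form a *pool* with one clause $C_\varphi$ from each renaming class. Its size is at least $(t-1)^t/t!\ge2^{t-3}=2^{k-5}$. This inequality holds at $t=3$, and increasing $t$ by one multiplies its left side by $(\frac t{t-1})^t\frac t{t+1}>2.7\cdot\frac34>2$.

Suppose that an example with head $R(c,c)$ is covered by $C_\varphi$ but by neither $D_1$ nor $D_2$. Then exactly $t$ objects $v\ne c$ satisfy $R(c,v)$, and each has exactly one $R$-successor among the others. This determines $\varphi$ up to renaming. So an example not covered by $\{D_1,D_2\}$ is covered by at most one pool clause. This applies in particular to the example obtained from $C_\varphi$ by treating its variables as objects.

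The teacher maintains a theory $T_0$, initially $\{D_1,D_2\}$. It answers MQs according to $T_0$, and does the same for EQs on hypotheses not equivalent to $T_0$. Whenever it declares an example negative, it discards the pool clause covering that example, if there is one. If a hypothesis is equivalent to $T_0$, the teacher moves a pool clause into $T_0$ and returns the corresponding example.

Each query removes at most one clause from the pool. All answers remain consistent with $T_0$, and also with $T_0$ extended by any remaining pool clause. If $e\le m-3$ and $e+q<2^{k-5}$, the learner halts with $|T_0|\le m-1$ and a nonempty pool. Two inequivalent targets with at most $m$ clauses are then consistent with all the answers, a contradiction. □

## 7 Object-based Queries

**Eliminating Membership Queries.** An EQ oracle is *negatively-biased* if it returns a negative counter-example whenever there is one. A *relevant object query* (ROQ) returns a minimal set of objects used by an embedding of a target clause into a given positive example. Theorem 2 of [16] avoids MQs by using $|P|mk^a(1+mk^k)$ negatively-biased EQs and $|P|mk^a$ ROQs.

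**Corollary 2.** *Every target can be learned with at most $m(N\log3+3k+4)+1$ negatively-biased EQs and no other queries.*

*Proof.* Consider the hypothesis $\{\text{variabilize}(E)\}$. If $E$ is positive, so is every example this hypothesis covers. If $E$ is negative, then $E$ itself is a negative counter-example. Hence one negatively-biased EQ answers MQ$(E)$. Apply Theorem 1(a). □

Selman and Fern ask whether MQs can be avoided when ROQ answers may omit relevant objects. Under the negative bias assumed in their Theorem 2, Corollary 2 shows that they can.

**Verbose Oracles.** A *$(j,f)$-verbose* oracle may add up to $f$ irrelevant objects to its ROQ answers for $j$ of the target clauses. The MQ bound in Theorem 3 of [16] contains the term $j(k+f)^{k+f}$, and improving this dependence is left open there.

**Corollary 3.** *With a $(j,f)$-verbose oracle, every target can be learned in polynomial time with at most $m+1$ EQs, $m$ ROQs and $m(N+(k+1)\lceil\log(k+f+1)\rceil)$ MQs.*

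*Proof.* Restrict each counter-example to the objects returned by one ROQ. The result is a positive sub-example with at most $k+f$ objects. Apply Proposition 1. □

**Limits of Object Information.** A *pairing query* asks whether two positive examples are covered by a common target clause and, if so, how their objects correspond. Theorem 2 remains true if ROQs and pairing queries on positive sub-examples of the counter-examples are free. In Lemma 9, such an ROQ always returns all $k$ objects. A pairing query returns the identity if the two examples contain the same set $A_i$, and false otherwise. The learner can predict all of these answers, so they cannot reduce the leading term.

## 8 Summary and Future Work

In the coverage model of [16], a definite theory can be learned with $m+1$ EQs and a number of MQs that is independent of the size of the examples. When some predicate has arity at least two and $k\log m+k^2\log k=o(N)$, the optimal number of MQs is $(1+o(1))mN$. This is one query for each possible atom of each clause.

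Two questions remain open. The first concerns a fixed set of predicates with largest arity two and $\log m=o(N)$. Proposition 1 and Corollary 1 give the leading constant 1 when $n=2^{o(k)}$, but for unrestricted $n$ we have only placed it between $1$ and $\log3$. The second is whether bounds independent of $n$ can be achieved with $m+1$ EQs in time polynomial in both $n$ and $k$.
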